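# Ordinality and dynamic programming: a classification of qualitative criteria on matrices of trajectories

Claude

*Autonomous unpublished manuscript*

**Keywords:** Markov Decision Process, Possibility theory, Lexicographic comparisons, Ordinal invariance, Axiomatization

**Abstract.** In a possibilistic Markov Decision Process, a policy can be summarized by the matrix of its trajectories. The criteria lmax(lmin) and lmin(lmax) are known to compare such matrices without drowning effect and to allow dynamic programming. We prove converses of this fact. We consider complete preorders, defined on all finite matrices of equal dimensions, that respect dominance, depend only on the order of the degrees, and have the monotonicity used by backward induction. On a scale with at least five levels, each of them refines a utility obtained by nesting min and max. Suppose in addition that monotonicity is strict and that the position of a degree within a trajectory is irrelevant. Then, on at least four levels, the criterion is lmax(lmin) or lmin(lmax), unless it always follows the largest entry of the matrix or always follows the smallest. If Savage's postulate P4 is also required, there are exactly eighteen criteria, extremal ones included, on every scale with at least five levels. The last two bounds on the number of levels are sharp.

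## 1. Introduction

Sequential decisions under uncertainty are usually evaluated by expected utility [13], which needs numerical probabilities and rewards. Possibilistic Markov Decision Processes [15] only need plausibility and satisfaction to be ranked on a common scale. They evaluate policies by the optimistic and pessimistic utilities of Dubois and Prade [7]. The price is the *drowning effect*: a policy may be judged equivalent to one that it dominates.

Fargier and Sabbadin [9] removed this effect from one-step decisions by lexicographic refinements. Ben Amor, El Khalfi, Fargier and Sabbadin [1,2] carried these refinements to sequential problems. They represent a policy by the matrix of its trajectories, and show that lmax(lmin) and lmin(lmax) are complete, transitive and strictly monotonic. In [1] they also suggest looking for other refinements. This raises the question of which ordinal criteria dynamic programming allows at all.

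Earlier work does not settle this question. The axiomatizations of possibilistic utilities [7,8] and of maximin [3] concern one-step criteria that are subject to drowning. Ordinality without a common scale leads to a different family of rules [6]. Algebraic MDPs [12] give sufficient conditions for dynamic programming, but no list of criteria. The closest result is the theorem of d'Aspremont and Gevers [5], according to which an anonymous, efficient, separable and ordinal ordering of *vectors* is leximin or leximax. It cannot simply be applied twice, because ordinality constrains the entries of a matrix and not the values of its lines. Indeed, fourteen of the eighteen criteria found below compare lines neither by leximin nor by leximax.

We answer the question for finite matrices over a common scale, with axioms that mention neither min nor max.

- On at least five levels, dominance, ordinality and monotonicity force a nested min/max utility. The two possibilistic Bellman equations are instances (Theorem 1).
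- Suppose also that the entries of a line are interchangeable, as in [1], and that the criterion is not ruled by one extreme entry. Then it refines the max-min or the min-max utility. On pairs of matrices that leave a level unused, it is refined by the corresponding lexicographic criterion (Theorem 2).
- If moreover monotonicity is strict, the criterion *is* lmax(lmin) or lmin(lmax), and four levels suffice (Theorem 3).
- With interchangeable entries, strict monotonicity and Savage's P4, exactly eighteen criteria exist on any scale with at least five levels (Theorem 4).

Three earlier ideas are used. Thresholding an order-invariant function to obtain a lattice polynomial is standard in aggregation theory [11]. The alternative between additive and multiplicative utilities is classical [10]. The dichotomy on gaps in Lemma 1 is a finite form of the one used by Rosenthal [14] to classify indiscernible sequences in real closed fields (see also [4]). On infinite scales, the last step of the proof of Theorem 4 is close to his analysis. We add the passage from preferences to ordered fields, the exact bounds for finite scales, and Theorem 3, where no field is available.

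Section 2 recalls the model and states the axioms. Section 3 derives the possibilistic utilities, and Section 4 characterizes their lexicographic refinements. Section 5 lists the eighteen criteria. The proofs are in Appendix A.

## 2. Background and notations

### 2.1. Matrices of trajectories

Let $L$ be a totally ordered scale, finite or infinite, whose elements are called *levels*. A possibilistic MDP has a finite set $S$ of states, finitely many actions, transition degrees $\pi(s'|s,a)\in L$ and utilities $\mu(s)\in L$. Following [1], a trajectory of horizon $E$ is described by

$$v_\tau=(\mu_0,\pi_1,\mu_1,\dots,\pi_E,\mu_E).$$

In the pessimistic case it is described by the vector $w_\tau$ in which each $\pi_i$ is replaced by its reverse $1-\pi_i$. We list all $|S|^E$ sequences of states, including the impossible ones, so that competing policies have equally many trajectories.

A *matrix* of format $(n,c)$ is a multiset of $n\ge1$ words of length $c\ge1$ over $L$, called its *lines*. We write:

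- $A+C$ for the union of two matrices of equal width;
- $\alpha A$ for the result of putting the level $\alpha$ in front of every line of $A$;
- $AC$ for the matrix of all concatenations of a line of $A$ with a line of $C$;
- $\langle\alpha\rangle$ for a matrix whose entries all equal $\alpha$, in the format given by the context.

A *criterion* $\succeq$ consists of a complete and transitive relation on the matrices of each format. It *refines* a utility $u$ if $u(A)>u(B)$ implies $A\succ B$.

### 2.2. Possibilistic and lexicographic criteria

With $a=(a_1,\dots,a_c)$ ranging over the lines of $A$, put

$$u_{\max\min}(A)=\max_{a}\min_i a_i,\qquad u_{\min\max}(A)=\min_{a}\max_i a_i .$$

On the vectors $v_\tau$, the first is the optimistic utility. On the vectors $w_\tau$, the second is the pessimistic utility when only the final utility is recorded.

The order lmin sorts two lines increasingly and compares them lexicographically. The order lmax does the same after a decreasing sort. The criterion lmax(lmin) lists the lines of each matrix from best to worst according to lmin, and decides on the first pair that differs. The criterion lmin(lmax) lists them from worst to best according to lmax. They refine $u_{\max\min}$ and $u_{\min\max}$ respectively. The criterion lmax(lmax) lists the lines from best to worst according to lmax.

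### 2.3. Axioms

**Definition 1.** A criterion is *qualitative* if it satisfies the following three axioms.

- **Q1 (Dominance).** Raising an entry never makes a matrix worse. In every format, $\beta>\alpha$ implies $\langle\beta\rangle\succ\langle\alpha\rangle$.
- **Q2 (Monotonicity).** $A\succeq B$ implies $A+C\succeq B+C$, and also implies $\alpha A\succeq\alpha B$.
- **Q3 (Ordinality).** If $\varphi$ is a strictly increasing map from the levels occurring in $A$ or $B$ into $L$, then $A\succeq B\iff\varphi(A)\succeq\varphi(B)$.

It is *strict* if both implications in Q2 are equivalences. It is *symmetric* if permuting the entries of any one line gives an indifferent matrix.

Axiom Q2 is what justifies backward induction. Playing $a$ in $s$ and then following policies with matrices $U(s')$ gives the matrix

$$\sum_{s'\in S}\mu(s)\,\pi(s'|s,a)\,U(s'). \tag{1}$$

By Q2, improving one $U(s')$ cannot make (1) worse. Strictness says that the improvement is never drowned.

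Symmetry is implicit in [1], where each line is sorted before any comparison. As in the lexicographic criteria, the ends of the scale are treated like any other level.

**Definition 2.** A criterion is *extremal* if it refines the utility "largest entry of the matrix" or refines the utility "smallest entry of the matrix".

Under an extremal criterion, one degree at one date of one trajectory outweighs everything else.

## 3. From dynamic programming to possibilistic utilities

### 3.1. The general case

Our first result uses no symmetry. Possibility degrees and utilities may play different roles, and so may different dates.

**Theorem 1.** *Let $\succeq$ be a qualitative criterion on a scale with at least five levels. On matrices of any given width $c$, it refines a utility of the form*

$$u(A)=\bigoplus_{a\in A}\ a_1\circ_1\bigl(a_2\circ_2(\cdots(a_{c-1}\circ_{c-1}a_c)\cdots)\bigr), \tag{2}$$

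*where $\oplus$ is max or min, and each $\circ_i$ is min, max or one of the two projections.*

Taking $\oplus=\max$ and every $\circ_i=\min$ gives the optimistic utility. Taking $\oplus=\min$ and alternating min and max along $w_\tau$ gives the pessimistic recursion with intermediate utilities,

$$u(s)=\min\Bigl\{\mu(s),\ \min_{s'}\max\{1-\pi(s'|s,a),\,u(s')\}\Bigr\}.$$

### 3.2. The symmetric case

**Theorem 2.** *Let $\succeq$ be a symmetric qualitative criterion on a scale with at least five levels. Exactly one of the following holds.*

1. *It refines $u_{\max\min}$. Moreover, $A\succeq_{lmax(lmin)}B$ implies $A\succeq B$ whenever some level occurs in neither matrix.*
2. *It refines $u_{\min\max}$. Moreover, $A\succeq_{lmin(lmax)}B$ implies $A\succeq B$ whenever some level occurs in neither matrix.*
3. *It is extremal.*

On an infinite scale such as $[0,1]$, some level is always unused. The possibilistic utility is then the coarsest criterion of its family, and the lexicographic criterion is the finest. Every other member is obtained from the latter by merging consecutive indifference classes.

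Theorem 2 also limits the ways in which matrices can be truncated.

**Example 1.** The bounded criteria of [1] keep the first $l$ lines and $c$ columns of the ordered matrix. Let $l\ge2$ and $\zeta<\alpha<\beta<\gamma$. Writing repetitions as powers, take

$$A=\{\alpha^{c-1}\gamma,\ \zeta^c\},\qquad B=\{\alpha^{c-1}\beta,\ \alpha^{c-1}\beta\}.$$

The bounded criterion strictly prefers $A$ to $B$. But $\alpha A$ is truncated to $\{\alpha^c,\zeta^c\}$ and $\alpha B$ to $\{\alpha^c,\alpha^c\}$, so it strictly prefers $\alpha B$ to $\alpha A$. It contradicts lmax(lmin) on this pair, and it violates Q2.

## 4. Characterization of the lexicographic refinements

For strict criteria, no level has to be left unused and a smaller scale suffices.

**Theorem 3.** *On a scale with at least four levels, the strict symmetric qualitative criteria that are not extremal are exactly lmax(lmin) and lmin(lmax).*

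The theorem does not assume that the criterion refines a possibilistic utility. It also shows that two elementary choices can determine the preferences of a decision maker at every horizon.

**Corollary 1.** *Let $\succeq$ be a strict symmetric qualitative criterion on at least four levels, and let $\alpha<\beta<\gamma$. Then $\succeq$ is lmax(lmin) if and only if*

$$\begin{pmatrix}\beta&\beta\end{pmatrix}\succ\begin{pmatrix}\alpha&\gamma\end{pmatrix}
\quad\text{and}\quad
\begin{pmatrix}\alpha\\ \gamma\end{pmatrix}\succ\begin{pmatrix}\beta\\ \beta\end{pmatrix}.$$

*It is lmin(lmax) if and only if both preferences are reversed.*

Indeed, either pair of preferences excludes both kinds of extremal criteria, as well as the other lexicographic criterion.

## 5. The eighteen criteria

### 5.1. Savage's fourth postulate

The two parts of strict monotonicity play the roles of Savage's postulates P2 and P3 [16]. His postulate P4 says that the choice of an event to bet on does not depend on the prizes. Here the events are two sets $A,B$ of initial scenarios, and the prizes are two continuations $C\succ D$.

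- **P4.** If $A$ and $B$ have equal width, $C\succ D$ and $C'\succ D'$, then
$$AC+BD\succeq AD+BC\iff AC'+BD'\succeq AD'+BC'.$$

Under this postulate the extremal criteria can be listed too.

### 5.2. The list

Let $L=\{1,\dots,N\}$. On an infinite scale, the definitions below are applied to the levels that occur in the two matrices compared.

The *dual* of a criterion prefers $A$ to $B$ when the criterion prefers $\bar B$ to $\bar A$, where the bar reverses the scale. Thus lmin(lmax) is the dual of lmax(lmin).

*Pooled lmax* gathers all the entries of a matrix in one vector, and compares these vectors by lmax.

A *pattern* is a vector $k=(k_2,\dots,k_N)$ of nonnegative integers, of size $|k|=\sum_jk_j$. Let $n_j(a)$ be the number of entries of the line $a$ that equal $j$. The number of occurrences of $k$ in $A$ is

$$T_k(A)=\sum_{a\in A}\ \prod_{j=2}^N\binom{n_j(a)}{k_j}.$$

A *pattern criterion* is specified by a sign $\varepsilon=\pm1$ and by one of the three keys

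$$(k_2,\dots,k_N),\qquad(|k|,k_2,\dots,k_N),\qquad(|k|,-k_N,\dots,-k_2). \tag{3}$$

Among the patterns with $T_k(A)\ne T_k(B)$, take the one whose key is lexicographically smallest. Then

$$A\succ B\iff\varepsilon^{|k|+1}\bigl(T_k(A)-T_k(B)\bigr)>0. \tag{4}$$

If there is no such pattern, $A\sim B$. This defines six criteria.

**Theorem 4.** *On a scale with at least five levels, exactly eighteen strict symmetric qualitative criteria satisfy P4. They are lmax(lmin), lmax(lmax), pooled lmax, the six pattern criteria, and the duals of these nine.*

**Example 2.** Let $A=\{(2,2),(1,1)\}$ and $B=\{(1,2),(1,2)\}$. Pooled lmax is indifferent between them. The only pattern that separates them consists of two entries equal to 2, and it occurs only in $A$. So $A$ is preferred when $\varepsilon=1$, and $B$ when $\varepsilon=-1$. The sign expresses whether good entries should be concentrated on one trajectory or spread out.

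For fixed $N$, backward induction optimizes each of the eighteen criteria in time polynomial in $E$ and in the size of the MDP. It suffices to store the multiplicities of the at most $(2E+2)^{N-1}$ distinct sorted lines.

### 5.3. Sharpness

**Proposition 1.** *There is a continuum of strict symmetric qualitative criteria in each of the following cases:*

1. *on three levels, non-extremal and satisfying P4;*
2. *on four levels, satisfying P4;*
3. *on any scale with at least two levels, if P4 is not required.*

The numbers of levels in Theorems 3 and 4 are therefore the smallest possible, and P4 cannot be removed from Theorem 4.

## 6. Conclusion

The criteria lmax(lmin) and lmin(lmax) were introduced to repair the possibilistic utilities. We have shown that both the utilities and their repair follow from ordinality and dynamic programming. On four levels or more, a different criterion on finite matrices must be extremal, or give up the complete preorder, one of Q1–Q3, strictness or symmetry. This also constrains any infinite-horizon proposal, through the comparisons it induces on finite matrices.

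Two questions remain. We do not know whether the unused level in Theorem 2 is necessary. Also, without symmetry, Theorem 1 identifies the utility that a criterion refines but does not describe how its ties can be broken.

## Appendix A. Proofs

**Proof of Theorem 1.** Fix four levels $\alpha_1<\alpha_2<\alpha_3<\alpha_4$.

*A Boolean function.* For a matrix $P$ with entries in $\{0,1\}$, let $P[\alpha,\gamma]$ be obtained by writing $\alpha$ for 0 and $\gamma$ for 1. By Q3, the comparison of $P[\alpha,\gamma]$ with $\langle\beta\rangle$ is the same for all $\alpha<\beta<\gamma$. It is strict, since otherwise $\langle\alpha_2\rangle\sim P[\alpha_1,\alpha_4]\sim\langle\alpha_3\rangle$.

Put $f(P)=1$ if $P[\alpha,\gamma]$ is preferred, and $f(P)=0$ otherwise. By Q1, $f$ is nondecreasing, $f(\langle0\rangle)=0$ and $f(\langle1\rangle)=1$.

*The utility.* Let $[A\ge\beta]$ be the Boolean matrix marking the entries of $A$ that are at least $\beta$. Let $u(A)$ be the largest entry $\beta$ of $A$ with $f([A\ge\beta])=1$.

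Suppose $u(A)=\beta>\alpha=u(B)$. Put $P=[A\ge\beta]$ and $Q=[B>\alpha]$, so that $f(P)=1$ and $f(Q)=0$. Let $\zeta$ and $\gamma$ be the smallest and largest levels occurring in $A$ or $B$. By Q1,

$$A\succeq P[\zeta,\beta]\quad\text{and}\quad Q[\alpha,\gamma]\succeq B.$$

The two new matrices use only the levels $\zeta\le\alpha<\beta\le\gamma$. As $L$ has five levels, Q3 lets us compare them assuming that a level $\theta$ lies strictly between $\alpha$ and $\beta$. Then $P[\zeta,\beta]\succ\langle\theta\rangle\succ Q[\alpha,\gamma]$. Hence $A\succ B$, and the criterion refines $u$.

*Substitution.* Let $F$ be a map $P\mapsto P+R$ or $P\mapsto xP$, for a fixed Boolean matrix $R$ or a fixed bit $x$. We claim that

$$f(F(P))=f\bigl(F(\langle f(P)\rangle)\bigr). \tag{5}$$

Suppose $f(P)=1$. The inequality $\le$ holds because $f$ is nondecreasing. For the other one, start from $F(P)[\alpha_1,\alpha_4]$. Replace the block $P[\alpha_1,\alpha_4]$ by the worse block $\langle\alpha_3\rangle$, and lower the remaining entries $\alpha_4$ to $\alpha_3$. By Q2 and Q1,

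$$F(P)[\alpha_1,\alpha_4]\succeq F(\langle1\rangle)[\alpha_1,\alpha_3].$$

Comparing both sides with $\langle\alpha_2\rangle$ gives $\ge$. The case $f(P)=0$ follows by reversing all orders.

*The form of $f$.* For a single line, (5) gives $f(xw)=g(x,f(w))$, where $g(x,y)=f(xy\cdots y)$ depends on the length of $w$. The function $g$ is nondecreasing, with $g(0,0)=0$ and $g(1,1)=1$. So it is min, max or a projection.

In a matrix with several lines, (5) lets us replace each line $w$ by the constant line $\langle f(w)\rangle$. On two constant lines, $f$ is symmetric, so it is max or min. Suppose it is max. By (5), a line of ones and a line of zeros can be replaced by two lines of ones inside any matrix. Hence $f(P)$ is the maximum of the values of the lines of $P$. The case of min is the same with zeros.

Thresholding commutes with min, max and projections, so $u$ has the form (2). $\square$

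**Proof of Theorem 2.** We keep the notation above. By symmetry, $f$ is invariant under permutations within a line. On lines of length 2 it is therefore min or max. Reversing both the scale and the preference if necessary, assume it is min.

Suppose $f$ is min on lines of length $c\ge2$. For lines of length $c+1$,

$$g(1,0)=f(1,0,\dots,0)=f(0,1,0,\dots,0)=g(0,0)=0,$$
$$g(0,1)=f(0,1,\dots,1)=f(1,0,1,\dots,1)=g(1,0)=0.$$

So $f$ is min on all lines. By (5), $f(1P)=f(P)$, and the lines of $1P$ have the same values as those of $P$. Hence $\oplus$ is the same for all widths. If it is min, the criterion is extremal. Otherwise the criterion refines $u_{\max\min}$, which we now assume.

Let $m\succ_{lmin}m'$ be two sorted lines. Write $m=ta$ and $m'=tb$, where $t$ is their longest common prefix. Then $\min a>\min b$, so $a\succ b$, and $m\succeq m'$ by Q2.

Now let $A\succeq_{lmax(lmin)}B$, with some level unused. By Q3 we may assume that a level $\zeta$ lies below all their entries. Sort all lines. If the matrices are then equal, we are done. Otherwise, by Q2, we may delete their common lines.

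Let $n$ lines remain in each matrix, and let $m$ and $m'$ be the lmin-best lines of $A$ and $B$. Then $m\succ_{lmin}m'$. Write $m=ta$ and $m'=tb$ as above, with $a$ of length $r$. Every line of $A$ has a larger minimum than $t\zeta^r$, so it is preferred to $t\zeta^r$. Therefore

$$A\ \succeq\ t\{a,\zeta^r,\dots,\zeta^r\}\ \succeq\ t\{b,\dots,b\}\ \succeq\ B,$$

where each matrix has $n$ lines. The middle step uses $u_{\max\min}$ and Q2. The outer steps replace one line at a time.

Finally, the three cases exclude one another. Any two of the four utilities involved strictly disagree on one of the two comparisons displayed in Corollary 1. $\square$

**Tools for Theorems 3 and 4.** In a totally preordered abelian group, define the ratio of two positive elements by

$$[a:b]=\sup\{p/q:\ p\ge0,\ q\ge1\text{ integers},\ pb\le qa\}\in[0,\infty].$$

It is additive in $a$, and $[a:c]=[a:b][b:c]$ unless the product has the form $0\cdot\infty$. We write $a\ll b$ if $[a:b]=0$, and $a\approx b$ if $[a:b]=1$.

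**Lemma 1.**

1. *If $a_1,a_2,a_3$ are positive and $[a_j:a_i]=r$ for all $i<j$, then $r\in\{0,1,\infty\}$.*
2. *If $a_1<\dots<a_m$, with $m\ge4$, and $[a_k-a_j:a_j-a_i]=r$ for all $i<j<k$, then $r\in\{0,\infty\}$.*
3. *In case 2, let $n_1,\dots,n_m$ be integers with sum zero, not all zero. If $r=\infty$, then $\sum n_ia_i$ has the sign of the last nonzero $n_i$. If $r=0$, it has the sign opposite to the first nonzero $n_i$.*

*Proof.* Suppose $0<r<\infty$. In case 1 we get $r^2=r$, so $r=1$. In case 2, the first three gaps $g_1,g_2,g_3$ give $r=[g_2+g_3:g_1]=r+r^2$, which is impossible.

For 3, write the sum as $\sum n_i(a_i-a_1)$ if $r=\infty$, and as $-\sum n_i(a_m-a_i)$ if $r=0$. The indicated term dominates all the others. $\square$

Thus sums of equally many terms $a_i$ are ordered by lmax if $r=\infty$, and by lmin if $r=0$.

Let $\succeq$ be a strict symmetric qualitative criterion on $\{1,\dots,N\}$. Identify a line with a monomial in commuting variables $X_1,\dots,X_N$, and a matrix with the sum of its lines. Call a homogeneous Laurent polynomial with integer coefficients *balanced* if its coefficients sum to zero.

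For a balanced $P$, choose a monomial $m$ and matrices $A,B$ with $mP=A-B$. Let $\operatorname{sg}P$ be $1$, $0$ or $-1$ according as $A\succ B$, $A\sim B$ or $A\prec B$. This is well defined. If $A-B=A'-B'$, then $A+B'=A'+B$, and strictness gives

$$A\succeq B\iff A+B'\succeq B+B'\iff A'\succeq B'.$$

The choice of $m$ is irrelevant by the other half of strictness.

The balanced polynomials of each degree thus form a totally preordered group. Signs are preserved by multiplication by Laurent monomials and, by Q3, by increasing relabelings of the variables that occur.

Put $\Delta_{ij}=X_j-X_i$, which is positive for $i<j$. Lemma 1(2) applies to the elements $X_j-X_1$. Duality preserves all the axioms and exchanges the two outcomes of the lemma. So we may assume

$$\Delta_{ij}\ll\Delta_{jk},\quad\text{and hence}\quad\Delta_{ik}\approx\Delta_{jk}\qquad(i<j<k). \tag{6}$$

Finally, lmax(lmin) prefers $A$ to $B$ exactly when the lmin-best monomial of $A-B$ has a positive coefficient. The same holds for lmax(lmax) with the lmax-best monomial. The best term of a product is the product of the best terms. It follows that these two criteria and their duals are strict, symmetric and qualitative, and satisfy P4.

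**Proof of Theorem 3.** The two lexicographic criteria are not extremal, as the comparisons in Corollary 1 show. For the converse, let first $L=\{1,\dots,N\}$ with $N\ge4$, and assume (6). By Q3, the ratio

$$\rho=[X_j\Delta_{jk}:X_i\Delta_{jk}]$$

is the same for all $i<j<k$. Since $\Delta_{j4}\approx\Delta_{14}$ for $j<4$, Lemma 1(1) applies to $X_1\Delta_{14},X_2\Delta_{14},X_3\Delta_{14}$. It gives $\rho\in\{0,1,\infty\}$. The identity

$$X_k\Delta_{ij}+X_i\Delta_{jk}=X_j\Delta_{ik} \tag{7}$$

yields $X_i\Delta_{jk}<X_j\Delta_{ik}\approx X_j\Delta_{jk}$. So $\rho\ne0$.

*Case $\rho=1$.* Let $A,B$ have format $(n,c)$. Suppose that $A$ has an entry $k$, and that all entries of $B$ are at most $j=k-1$. By Q1,

$$A-B\ \ge\ X_1^{c-1}\Delta_{1k}-n\,(X_j^c-X_1^c).$$

If $j=1$, the right side is positive. Otherwise, $X_j^c-X_1^c$ is the sum of the terms $X_j^pX_1^q\Delta_{1j}$ with $p+q=c-1$. By (6) and $\rho=1$, each of them satisfies

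$$X_j^pX_1^q\Delta_{1j}\ \ll\ X_j^pX_1^q\Delta_{jk}\ \approx\ X_1^{c-1}\Delta_{jk}\ \approx\ X_1^{c-1}\Delta_{1k}.$$

So $A\succ B$, and the criterion is extremal.

*Case $\rho=\infty$.* For $i<j$, put $\Omega_{ij}=\Delta_{ij}/X_j=1-X_i/X_j$. The second term of (7) is now negligible, so $\Omega_{ij}\approx\Omega_{ik}$. By (6), $\Omega_{ik}\approx\Omega_{jk}$. Hence every $\Omega_{ij}$ satisfies $\Omega_{ij}\approx\Omega$, where $\Omega=\Omega_{1N}$. Moreover,

$$X_i\Omega\ll X_j\Omega\qquad(i<j). \tag{8}$$

For $i\ge2$ this restates $\Delta_{1i}\ll\Delta_{1j}$. For $(i,j)=(1,2)$ it restates $\rho=\infty$, and the other cases follow by transitivity.

Preorder the multiplicative group of Laurent monomials of degree zero by declaring $g$ strictly below $h$ when $g\Omega\ll h\Omega$. This preorder is total and compatible with multiplication. It is invariant under increasing relabelings, because $\Omega$ can be replaced by an $\Omega_{ij}$ whose two levels occur in $g/h$.

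By (8), the elements $X_j/X_1$ are strictly increasing. So Lemma 1(2,3) applies to them. For lines $m,m'$ of equal length, the relation $m'\Omega\ll m\Omega$ is therefore either always $m'\prec_{lmin}m$ or always $m'\prec_{lmax}m$.

Let $m\ne X_1^c$ be a line of length $c$. Lower its entries to level 1 one at a time, which gives lines $m=m_0,m_1,\dots,X_1^c$. Each difference $m_t-m_{t+1}$ equals $m_t\Omega_{1j}$ for some $j$. By (8), the first difference dominates the others. Hence

$$m-X_1^c\approx m\Omega .$$

Now write a nonzero difference of matrices as

$$A-B=\sum_m\lambda_m\,m=\sum_m\lambda_m\,(m-X_1^c).$$

At least two monomials occur, so the best one is not $X_1^c$. Its term dominates all the others, and its coefficient gives the sign. The criterion is thus lmax(lmin) or lmax(lmax), and the latter is extremal.

Undoing the duality proves the theorem for finite $L$.

If $L$ is infinite, finitely many matrices witness that a criterion is not extremal. On each finite subscale with at least four levels that contains their entries, the criterion is one of the two lexicographic ones. Any two such subscales lie in a third, so it is always the same one. $\square$

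**Proof of Theorem 4.** Let first $L=\{1,\dots,N\}$ with $N\ge5$. Assume (6) and P4.

*A multiplicative sign.* The two matrices compared in P4 differ by $(A-B)(C-D)$. So for any homogeneous Laurent polynomial $P$, the sign $\operatorname{sg}(PQ)$ is the same for all positive balanced $Q$. Call it $\eta(P)$. If $\operatorname{sg}Q=0$, then $\operatorname{sg}(PQ)=0$, because $PQ$ is an integer combination of monomial multiples of $Q$. Hence

$$\operatorname{sg}(PQ)=\eta(P)\operatorname{sg}Q\qquad\text{for all balanced }Q. \tag{9}$$

It follows that $\eta$ is multiplicative, is compatible with addition, and equals 1 on monomials. It is also invariant under increasing relabelings. If $P$ involves at least two levels, $Q$ can be chosen among them, and otherwise $P$ is a multiple of a monomial.

Put $\varepsilon=\eta(\Delta_{12})$. Applying (9) to $Q\Delta_{12}$ in both ways gives

$$\eta(Q)=\varepsilon\operatorname{sg}Q\qquad\text{for all balanced }Q. \tag{10}$$

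*The additive case $\varepsilon=0$.* By (9) and (10), a product of two balanced polynomials has sign zero. Expand each line using $X_j=X_1+\Delta_{1j}$, and discard such products. Then $A-B$ has the sign of $\sum_jn_j(X_j-X_1)$, where $n_j$ is the number of entries $j$ in $A$ minus their number in $B$. By (6) and Lemma 1(3), the criterion is pooled lmax.

*The multiplicative case $\varepsilon=\pm1$.* If $\rho=\infty$, the preceding proof gives lmax(lmin) or lmax(lmax). Assume $\rho=1$.

The Laurent polynomials of degree zero, modulo those with $\eta=0$, form an ordered integral domain. Let $K$ be its ordered field of fractions. In $K$, write $X_j/X_1=1+\varepsilon y_j$ for $j\ge2$. By (10) and (6), the $y_j$ are positive and $y_2\ll\dots\ll y_N$. By (9), the ratio $[X_2/X_1:1]$ equals $\rho=1$. By invariance, so does every ratio $[X_j/X_1:1]$. Hence $y_N\ll1$.

For matrices of width $c$, the binomial formula gives

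$$\frac{A-B}{X_1^c}=\sum_k\varepsilon^{|k|}\bigl(T_k(A)-T_k(B)\bigr)\,y^k,\qquad y^k=\prod_{j\ge2}y_j^{k_j}. \tag{11}$$

Let $v$ be the natural valuation of $K$. It satisfies $v(ab)=v(a)+v(b)$, and $v(a)>v(b)$ exactly when $|a|\ll|b|$. Put $\gamma_j=v(y_j)$, so that $\gamma_2>\dots>\gamma_N>0$.

The inequality $v(y^k)<v(y^{k'})$ says that $\eta(y^k-ny^{k'})=1$ for every positive integer $n$. Such inequalities are therefore invariant under increasing relabelings of the levels $2,\dots,N$, with level 1 kept fixed. By Lemma 1(1), the ratios $[\gamma_i:\gamma_j]$ for $i<j$ are either all infinite or all equal to 1.

- If they are infinite, the values $v(y^k)$ are ordered by the first key in (3).
- If they equal 1, then $|k|<|k'|$ implies $v(y^k)<v(y^{k'})$. For patterns of equal size, apply Lemma 1(2,3) to $\gamma_N<\dots<\gamma_2$. This sequence has $N-1\ge4$ terms, and here the fifth level is used. The two outcomes give the second and third keys.

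In every case, distinct patterns have distinct valuations. So the sign of (11) is that of its first nonzero term. By (10), the criterion is given by (4).

*The listed criteria satisfy the axioms.* This has been seen for lmax(lmin) and lmax(lmax). For pooled lmax only P4 needs checking. It holds because the vector of level counts of $(A-B)(C-D)$ is that of $C-D$, multiplied by the difference between the numbers of lines of $A$ and $B$.

For a pattern criterion, substitute $X_j=1+\varepsilon Y_j$, where $Y_1=0$ and $Y_2,\dots,Y_N$ are indeterminates. Each key orders the monomials $Y^k$ totally and compatibly with multiplication. The monomial 1 comes first, and $Y_j$ precedes $Y_i$ when $2\le i<j$.

Let $\eta(P)$ be the sign of the coefficient of the first term of $P$. Then (4) reads $\operatorname{sg}=\varepsilon\eta$. First terms multiply, $\eta(X_j)=1$, and $\varepsilon\eta(\Delta_{ij})=1$ for $i<j$. This gives a complete preorder satisfying Q1, strict Q2 and P4.

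For Q3, let $j_1<\dots<j_m$, and let $P$ be homogeneous of degree $c$ in $m$ variables. Then

$$P(X_{j_1},\dots,X_{j_m})=X_{j_1}^c\,P(1,1+\varepsilon Y'_2,\dots,1+\varepsilon Y'_m),\qquad Y'_l=\frac{Y_{j_l}-Y_{j_1}}{1+\varepsilon Y_{j_1}}. \tag{12}$$

Extend first terms multiplicatively to fractions. The first term of $Y'_l$ is $Y_{j_l}$, and that of $X_{j_1}$ is 1. The order induced on the monomials in $Y_{j_2},\dots,Y_{j_m}$ is given by the same key, whatever the levels $j_l$. So the coefficient and the degree of the first term of (12) do not depend on these levels. This proves Q3. It also shows that restriction to a subscale preserves the sign and the key.

*They are distinct.* The nine criteria order one-column matrices by lmax, and their duals order them by lmin. Among the nine, $\varepsilon=\operatorname{sg}(\Delta_{12}^2)$ and $\rho$ are determined by the criterion. The two with $\rho=\infty$ differ on single lines.

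For a fixed sign, the criterion determines $\eta$, and hence the order of the monomials $Y^k$. Only the first key puts $Y_3^2$ before $Y_2$. The other two keys disagree on $Y_3^2$ and $Y_2Y_4$.

Finally, let $L$ be infinite. The restriction of a criterion to each finite subscale with at least five levels is one of the eighteen. These are distinct and are preserved by restriction, so it is the same one on all such subscales. $\square$

**Proof of Proposition 1.**

1. Let $r>1$ be irrational. Order the lines of each length by $n_2+rn_3$, and prefer $A$ when the best monomial of $A-B$ has a positive coefficient. Axiom Q1, strict Q2 and P4 hold as for lmax(lmin). On any two levels, lines are ordered by their number of higher entries, which gives Q3. For large $c$, we have $X_2^c\succ X_3X_1^{c-1}$ and $X_1X_3^{c-1}\succ X_2^c$, so the criterion is not extremal. For $q>p\ge1$, we have $X_2^q\succ X_3^pX_1^{q-p}$ exactly when $q>rp$. So the criterion determines $r$.

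2. Let $r>1$ be irrational. Use (4) with $\varepsilon=1$ and the key $(|k|,\,rk_2+k_3)$. This key induces the same order on the monomials in any two of $Y_2,Y_3,Y_4$. The verification above, including (12), therefore applies. For $q>p\ge1$, the monomial $Y_3^q$ precedes $Y_2^pY_4^{q-p}$ exactly when $q<rp$. So the criterion determines $r$.

3. Use the second key in (3), and replace $\varepsilon^{|k|+1}$ in (4) by $s_{|k|}$, where $s_1=1$ and $s_2,s_3,\dots$ are arbitrary signs. Substitute $X_j=1+Y_j$. The positive differences of each degree are closed under addition, and multiplication by $X_j$ leaves first terms unchanged. This gives a complete preorder satisfying strict Q2, and $s_1=1$ gives Q1. Axiom Q3 follows from (12). Since $\operatorname{sg}(\Delta_{12}^p)=s_p$, different sequences give different criteria. $\square$
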